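\documentclass{amsart}
\usepackage{amssymb}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[hidelinks]{hyperref}

\def\Z{\mathbb{Z}}
\def\cD{\mathcal{D}}
\def\cT{\mathcal{T}}
\def\PSL{\mathrm{PSL}_2(\Z)}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Unknotting closed braid diagrams]{Unknotting closed braid diagrams: the threshold at five strands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reinforcement learning agent of Applebaum et al.\ looks for the least number $u(\cD)$ of crossing changes that unknot a fixed knot diagram $\cD$. We show that, for closed 5-braid diagrams with $n$ crossings and any $0<\varepsilon<1/2$, it is NP-hard to distinguish $u(\cD)\le n^{\varepsilon}$ from $u(\cD)>n^{1-\varepsilon}$, even when the knot itself has unknotting number one. The Jones polynomial of such diagrams is computable in polynomial time, so this worst-case bound also applies to agents that are given the Jones polynomial for free. In contrast, we compute $u(\cD)$ in polynomial time for closed 3-braids and in time $n^{O(\log n)}$ for closed 4-braids. Hence five is the least number of strands for which the problem is NP-hard, unless NP has quasi-polynomial algorithms. Along the way, we show that a 4-braid with unknotted closure either destabilises or is conjugate to a product of boundedly many powers of generators and full twists.
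\end{abstract}

\maketitle

\section{Introduction}

A set of crossings of a knot diagram $\cD$ is \emph{unknotting} if changing them gives a diagram of the unknot. The least size of such a set is denoted by $u(\cD)$, and the \emph{unknotting number} $u(K)$ of a knot $K$ is the minimum of $u(\cD)$ over its diagrams. A \emph{closed $b$-braid diagram} is the closure of a word in the generators $\sigma_1^{\pm1},\dots,\sigma_{b-1}^{\pm1}$ of the braid group $B_b$. The inputs of our algorithms are words whose closures are knots, and $n$ denotes the number of crossings.

\subsection{Searching for unknotting sets}
Applebaum et al.~\cite{ABD} trained an agent that often finds minimal unknotting sets in diagrams with up to 200 crossings. The agent sees invariants of the current diagram and of its neighbours under crossing changes. The Jones polynomial was the most useful of these, and the authors suggested that it carries unexplained information about unknotting. Some of their experiments used braids on at most eight strands, since the Jones polynomial can be computed in polynomial time when the number of strands is bounded~\cite{MS}. Their aim was to disprove the additivity of the unknotting number, which Brittenham and Hermiller~\cite{BH} have since done. See \cite{DHJM,DKT} for more recent agents.

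We ask how good such an agent can be. Koenig and Tsvietkova~\cite{KT} have shown that the unlinking number and its diagrammatic version are NP-hard; see also de Mesmay, Rieck, Sedgwick, and Tancer~\cite{dMRST}. Their links have unboundedly many components. We also recall an announcement by J.~Bae that $u(\cD)$ is NP-hard for unrestricted knot diagrams, for which we cannot give a reference.

However, NP-hardness for unrestricted diagrams does not limit an agent that is handed the Jones polynomial, as that polynomial is itself \#P-hard~\cite{JVW}. One needs hard instances on which the features are easy to compute. We find them on five strands.

\begin{restatable}{thm}{five}\label{thm:five}
Fix $b\ge5$ and $0<\varepsilon<1/2$. Given a closed $b$-braid diagram $\cD$ with $n$ crossings, it is NP-hard to distinguish between
\[
u(\cD)\le n^{\varepsilon}\qquad\text{and}\qquad u(\cD)>n^{1-\varepsilon}.
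\]
This remains true if $\cD$ is promised to represent a knot $K$ with $u(K)=1$.
\end{restatable}

The exponent is optimal, because making a diagram ascending or descending always gives an unknotting set of size at most $n/2$. The last sentence of the theorem is a computational counterpart of a result of Taniyama~\cite{Tan}, who showed that $u(\cD)$ is unbounded over the diagrams of any non-trivial knot.

\begin{cor}\label{cor:agent}
Fix $\varepsilon>0$. Consider a randomised polynomial-time algorithm that may ask for the Jones polynomial, the Alexander polynomial, and the signature of any diagram obtained from its input by crossing changes. Suppose that, for every closed 5-braid diagram $\cD$ of a knot, it finds an unknotting set of size at most $n^{1-\varepsilon}u(\cD)$ with probability at least $n^{-O(1)}$. Then $\mathrm{NP}=\mathrm{RP}$. If the algorithm may also use polynomially many bits depending on $n$, such as trained weights, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
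\end{cor}

These are asymptotic, worst-case statements about a fixed diagram. They do not concern typical diagrams or the complexity of $u(K)$.

\subsection{Fewer strands}
Below five strands, the problem can be solved exactly, and far faster than by brute force.

\begin{restatable}{thm}{four}\label{thm:four}
A minimal unknotting set of a closed $b$-braid diagram of a knot with $n$ crossings can be found in polynomial time if $b\le3$, and in time $n^{O(\log n)}$ if $b=4$.
\end{restatable}

So Theorem~\ref{thm:five} fails for $b=4$, unless every problem in NP can be solved in quasi-polynomial time.

The threshold has a geometric explanation. The group $B_5$ contains a product $F_2\times F_2$ of free groups~\cite{Mak}, while $B_4$ acts on a pants graph that Brock and Farb~\cite{BF} have shown to be Gromov hyperbolic. A similar contrast is known for the subset sum problem, which is polynomial in hyperbolic groups by Myasnikov, Nikolaev, and Ushakov~\cite{MNU}, and NP-complete in $F_2\times F_2$ by Frenkel, Nikolaev, and Ushakov~\cite{FNU}. We borrow ideas from both. The main additional difficulty in Theorem~\ref{thm:five} is that any crossing of any gadget may be changed, and the reduction has to survive $n^{1-\varepsilon}$ such changes.

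\subsection{Unknotted 4-braids}
The main additional difficulty in Theorem~\ref{thm:four} is that infinitely many conjugacy classes in $B_4$ close to the unknot, as shown by Fiedler~\cite{Fie}. A 4-braid \emph{destabilises} if it is conjugate to $\gamma\sigma_3^{\pm1}$ for some $\gamma\in B_3$. Morton~\cite{Mor} found an unknotted 4-braid that does not. We show that all such examples are short in the following sense, where $\Delta_j^2$ is the full twist on the first $j$ strands.

\begin{restatable}{thm}{structure}\label{thm:structure}
There is a constant $m_0$ such that every 4-braid with unknotted closure either destabilises or is conjugate to a product of at most $m_0$ powers of $\sigma_1$, $\sigma_2$, $\sigma_3$, and $\Delta_3^2$.
\end{restatable}

\section{Some background on braids and curves}

We read braid words from left to right and name strands by their initial positions. In $\sigma_i$, the left strand passes over the right one.

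\subsection{Closed braids}
We will use two results of Birman and Menasco.

\begin{thm}[\cite{BM3,BM5}]\label{thm:BM}\leavevmode
\begin{enumerate}
\item A 3-braid closes to the unknot if and only if it is conjugate to $\sigma_1\sigma_2$, $\sigma_1\sigma_2^{-1}$, or $\sigma_1^{-1}\sigma_2^{-1}$. It closes to the 2-component unlink if and only if it is conjugate to $\sigma_2^{\pm1}$.
\item If $b\ge3$ and $\beta\in B_b$ closes to the unknot, then $\beta$ admits a destabilisation or an exchange move. That is, it is conjugate to $P\sigma_{b-1}^{\pm1}$ or $P\sigma_{b-1}Q\sigma_{b-1}^{-1}$ for some $P$, $Q\in B_{b-1}$.
\end{enumerate}
\end{thm}

Conjugation by $\sigma_1\cdots\sigma_{b-1}$ takes $\sigma_i$ to $\sigma_{i+1}$ for $i\le b-2$. So, conjugating the words in (2) by $\sigma_1\cdots\sigma_{b-2}$, we see that $\beta$ is conjugate to
\begin{equation}\label{eq:AB}
AB,\quad\text{where } A\in\langle\sigma_1,\dots,\sigma_{b-2}\rangle\text{ and }B\in\langle\sigma_2,\dots,\sigma_{b-1}\rangle.
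\end{equation}

\subsection{Twisting}
A \emph{curve} is an isotopy class of essential simple closed curves in the five-punctured disc. Two curves \emph{cross} if their intersection number is positive. In the \emph{curve graph}, distinct curves are adjacent if they do not cross. Let $e_i$ be the round curve about the punctures $i$ and $i+1$. Every curve crosses one of $e_1,\dots,e_4$. We let $B_5$ act so that $g\sigma_i^2g^{-1}$ is the Dehn twist $T_{ge_i}$. Two distinct curves that each enclose exactly two punctures must cross if they enclose a common puncture.

Projection to the annulus about a curve $c$ assigns an integer $t_c(v)$ to each curve $v$ crossing $c$. Write $d_c(v,v')=|t_c(v)-t_c(v')|$. There is a constant $C$ with the following properties. Property (T3) is due to Behrstock~\cite{Beh}; for the others, see Masur and Minsky~\cite[Section~2.4 and Theorem~3.1]{MM}.
\begin{enumerate}
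\item[(T1)] The number $d_c(v,v')$ is bounded in terms of the intersection number of $v$ and $v'$, and is at most $C$ if they do not cross.
\item[(T2)] If $c'$ does not cross $c$, then $t_c(T_{c'}^kv)-t_c(v)$ is within $C$ of $k$ when $c'=c$, and within $C$ of $0$ otherwise.
\item[(T3)] If $c$, $c'$, and $v$ cross pairwise and $d_{c'}(v,c)>C$, then $d_c(v,c')\le C$.
\item[(T4)] If $d_c(v,v')>C$, then every geodesic from $v$ to $v'$ in the curve graph has a vertex that does not cross $c$.
\end{enumerate}
The next lemma is standard; compare Clay, Leininger, and Mangahas~\cite{CLM}.

\begin{lem}\label{lem:chain}
Suppose that consecutive curves in $c_0,\dots,c_m$ cross, and that $d_{c_j}(c_{j-1},c_{j+1})>4C$ for $0<j<m$. Then the curves cross pairwise, and $d_{c_j}(c_i,c_k)>2C$ whenever $i<j<k$.
\end{lem}

\begin{proof}
We use induction on $k-i$. If $i<j-1$, then $d_{c_{j-1}}(c_i,c_j)>2C$, so $d_{c_j}(c_i,c_{j-1})\le C$ by (T3). This also holds if $i=j-1$. Similarly, $d_{c_j}(c_{j+1},c_k)\le C$. Hence $d_{c_j}(c_i,c_k)>2C$, and $c_i$ crosses $c_k$ by (T1).
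\end{proof}

\subsection{Syllables and the Farey tree}\label{sec:farey}
A \emph{syllable} in $B_3$ or $B_4$ is a power of some $\sigma_i$ or $\Delta_j^2$. Let $\|g\|$ be the least number of syllables with product $g$, and let $|g|$ be the usual word length.

The group $B_3$ acts, through its quotient $\PSL$ by $\langle\Delta_3^2\rangle$, on the planar trivalent tree $\cT$ dual to the Farey tessellation. A \emph{run} of a path in $\cT$ is a maximal sequence of turns in the same direction. Each of $\sigma_1$ and $\sigma_2$ translates by one edge along a line that is a single run. Fix a vertex $o$ on both lines.

Suppose that the geodesic $[o,go]$ has $\rho$ runs. It is covered by $\|g\|$ segments of translates of these lines, so $\rho=O(\|g\|)$. Conversely, reading the two kinds of turn as $\sigma_1$ and $\sigma_2^{-1}$ expresses $g$ as a product of $\rho+O(1)$ syllables. Its partial products take $o$ to within $O(1)$ of the successive ends of the runs. If $g$ has bounded exponent sum, then this word has length $O(d(o,go)+1)$.

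\section{Unknotting 5-braids}

We will build braids from two kinds of pieces: single crossings, whose signs are cheap to change, and long twist regions, which are too expensive to undo. The twist regions come in opposite pairs. We first arrange that the closure can only be unknotted if each pair twists about a single curve. This imposes linear equations on the signs of the single crossings, which we then use to encode a circuit.

\subsection{Schemes}

\begin{defn}
A \emph{scheme} is a word in \emph{light letters} $\sigma_i^*$ and \emph{heavy letters} $\sigma_i^{[a]}$, where $1\le i\le4$ and the \emph{label} $a$ is a non-zero integer. Given positive integers $M$ and $N$, a \emph{realisation} replaces each light letter with $\sigma_i^{\pm1}$ and each heavy letter with $\sigma_i^{2(Na+z)}$, where the integers $z$ are chosen separately for each letter and $\sum|z|\le M$. It is a \emph{signing} if every $z$ is zero.
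\end{defn}

Changing at most $M$ crossings in a signing gives a realisation, up to cancellation inside the twist regions. The pair of strands involved in a letter does not depend on the realisation.

Fix a realisation. The \emph{frame} after a prefix $g$ is $\{ge_1,\dots,ge_4\}$. If the next letter is $\sigma_i^{[a]}$, then its \emph{curve} is $ge_i$. This curve lies in the frames on both sides of the letter, and it encloses the punctures named by the two strands involved.

\begin{lem}\label{lem:twist}
There is a constant $C_0$ with the following property. Let $N=C_0(M+r)$, and consider at most $r$ consecutive letters of a realisation. Suppose that the labels of those with curve $c$ have non-zero sum. If $v$ is in the initial frame, $v'$ is in the final frame, and both cross $c$, then $d_c(v,v')>4C$.
\end{lem}

\begin{proof}
Every frame contains a curve crossing $c$. By (T1), the value of $t_c$ on such a curve depends only on the frame up to $O(1)$, and a light letter changes it by $O(1)$. Consider a heavy letter with curve $c'$. If $c'$ crosses $c$, then the change is $O(1)$, as $c'$ lies in both frames. Otherwise, (T2) shows that the change is $Na+z+O(1)$ if $c'=c$, and $O(1)$ if not. Hence $d_c(v,v')\ge N-M-O(r)$.
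\end{proof}

From now on, $N=C_0(M+r)$, where $r$ is the number of letters in the whole scheme.

\begin{defn}
A \emph{check} consists of an \emph{opening} heavy letter with label $a>0$ and a later \emph{closing} one with label $-a$, on the same pair of strands. It \emph{passes} in a realisation if its two letters have the same curve. A \emph{block} is a scheme that induces the trivial permutation and whose heavy letters are grouped into checks, such that any two checks on the same pair of strands span nested or disjoint intervals.
\end{defn}

Checks on different pairs may overlap. Whether a check passes depends only on the subword between its letters. For a block $U$, we write $\langle U\rangle_i$ for the block $\sigma_i^{[a]}U\sigma_i^{[-a]}$.

\subsection{Forcing the checks to pass}
Let $W$ be a block, and let $V=\langle\langle W\rangle_3\rangle_2$. If $V$ has $J$ checks, we give the labels $\pm(J^2+j)$ to the $j$th check to open. Let $h$ be one more than the sum of the absolute values of all these labels, and put
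\[
H=\bigl(\sigma_1^{[h]}\sigma_2^{[h]}\sigma_3^{[h]}\sigma_4^{[h]}\sigma_3^{[h]}\sigma_2^{[h]}\bigr)^5\sigma_1^{[h]},
\qquad
S(W)=H\,V\,H^{-1}\,\sigma_1^*\sigma_2^*\sigma_3^*\sigma_4^*.
\]
Here $H^{-1}$ is $H$ written backwards with its labels negated. A signing of $S(W)$ in which $W$ is the trivial braid closes to the unknot. We now prove a partial converse.

\begin{prop}\label{prop:pass}
If a realisation $\beta$ of $S(W)$ closes to the unknot, then every check of $W$ passes.
\end{prop}

\begin{lem}\label{lem:fix}
Let $U$ be $V$, $\langle W\rangle_3$, or $W$, and suppose that its realisation fixes $e_i$. If a pair of strands $P$ meets $\{i,i+1\}$ in exactly one element, then every check of $U$ on $P$ passes.
\end{lem}

\begin{proof}
We compute curves from the start of $U$. List the heavy letters on $P$ in order. As long as two consecutive entries form a passing check, delete them. Suppose that some entries survive. Divide them into maximal groups of consecutive entries with the same curve, and call these curves $c_0,\dots,c_m$. They all enclose $P$, so consecutive ones cross.

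An opening entry followed directly by a closing entry forms a check. So each group consists of some closing entries followed by some opening entries. If their numbers differ, then the sum of their labels is non-zero, because $1+\dots+J<J^2$. If their numbers agree, then the sum is positive, because the opening entries belong to checks that open later.

A deleted check has no surviving entry between its letters, and its two labels cancel on their common curve. For $0<j<m$, we can therefore apply Lemma~\ref{lem:twist} to the subword strictly between the groups $j-1$ and $j+1$. It gives $d_{c_j}(c_{j-1},c_{j+1})>4C$. By Lemma~\ref{lem:chain}, the curves $c_j$ are distinct. So the labels with curve $c_0$ have non-zero sum over all of $U$. But $e_i$ crosses $c_0$ and lies in both end frames of $U$. Lemma~\ref{lem:twist} now gives $d_{c_0}(e_i,e_i)>0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pass}]
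We claim that the realisation of $V$ fixes $e_1$. Suppose that it does not. In the infinite word $\beta\beta\cdots$, let $c_0,c_1,\dots$ be the curves of the letters of the copies of $H$ and $H^{-1}$. Consecutive ones cross. This is clear inside $H^{\pm1}$. Across $V$, they are distinct and enclose the same punctures. Across $\sigma_1^*\cdots\sigma_4^*$, they enclose exactly one common puncture. By the choice of $h$ and Lemma~\ref{lem:twist}, this sequence satisfies the hypotheses of Lemma~\ref{lem:chain}.

Let $v$ be any curve. By Lemma~\ref{lem:chain} and (T1), the set $I(v)$ of indices $j$ for which $v$ does not cross $c_j$ is an interval. Call four consecutive indices a \emph{window} if their letters are $\sigma_1^{[h]}\sigma_2^{[h]}\sigma_3^{[h]}\sigma_4^{[h]}$. If $I(v)$ contained a window with prefix $g$, then the four corresponding twists would fix $v$. So $v$ would cross none of $ge_1,\dots,ge_4$, which is impossible. Hence $I(v)$ contains the first index of at most one window.

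There are five windows in each copy of $\beta$. By (T4), a geodesic from $c_0$ to $\beta^kc_0$ therefore has at least $5k-1$ vertices. On the other hand, $\beta$ is conjugate to $AB$ as in \eqref{eq:AB}. Let $v$, $v'$, and $v''$ be the round curves about $\{1,2,3,4\}$, $\{2,3,4,5\}$, and $\{2,3,4\}$. Then
\[
v',\quad v'',\quad v=Av,\quad Av'',\quad Av'=ABv'
\]
is a path in the curve graph. So the distance from $c_0$ to $\beta^kc_0$ is at most $4k$ plus a constant independent of $k$. This contradiction proves the claim.

By Lemma~\ref{lem:fix}, the checks of $V$ on the pairs $13$, $14$, $15$, $23$, $24$, and $25$ pass. In particular, the outermost check passes, so $\langle W\rangle_3$ fixes $e_2$. Applying the lemma again, the checks on $12$, $34$, and $35$ pass. Thus $W$ fixes $e_3$, and a third application deals with $45$.
\end{proof}

\subsection{Gadgets}
For a subword of a realisation, let $\ell_{ij}$ be half the signed number of crossings between the strands $i$ and $j$.

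\begin{lem}\label{lem:link}\leavevmode
\begin{enumerate}
\item If a check on $\{i,i'\}$ passes, then $\ell_{ij}=\ell_{i'j}$ on the subword between its letters, for every other strand $j$.
\item If heavy letters on disjoint pairs $\{i,i'\}$ and $\{j,j'\}$ have disjoint curves, then $\ell_{ij}-\ell_{i'j}-\ell_{ij'}+\ell_{i'j'}=0$ on the subword between them.
\end{enumerate}
\end{lem}

\begin{proof}
A braid that takes some $e_l$ to some $e_k$ can be drawn with the two corresponding strands parallel. This gives (1). In (2), let $U$ be the subword, so that the two curves are $e_k$ and $Ue_l$ when computed from its start. Choose $g\in B_5$ with $ge_1=e_k$ and $ge_3=Ue_l$. Then one of the two pairs is parallel in $g$, and the other is parallel in $g^{-1}U$. The expression in (2) vanishes on both factors.
\end{proof}

Put
\[
s=\sigma_2^2,\qquad y=\sigma_3\sigma_2\sigma_1^2\sigma_2\sigma_3,\qquad L=\ell_{23}-\ell_{13},\qquad R=\ell_{24}-\ell_{25}.
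\]
The subgroups $\langle\sigma_1,s\rangle$ and $\langle\sigma_4,y\rangle$ commute with each other. We have $(L,R)=(1,0)$ on $s$ and $(L,R)=(0,1)$ on $y$. By Lemma~\ref{lem:link}, a passing check on $12$ forces $L=0$ between its letters, and one on $45$ forces $R=0$. The letters of such checks contribute to neither $L$ nor $R$.

Our first gadget forces many crossings to have the same sign.

\begin{lem}\label{lem:X}
For each $m\ge1$, there is a block $X_m$ that has signings equal to $s^m$ and $s^{-m}$, and such that $(L,R)=(\pm m,0)$ in every realisation in which all its checks pass.
\end{lem}

\begin{proof}
Consider the following left-to-right orders $O_t$ of the strands, repeated with period six. Let $\alpha_t$ be the pair of outermost strands of $O_t$. \emph{Step $t$} is a word in light letters that takes $O_t$ to $O_{t+1}$, in which any two strands cross at most once. See Appendix~\ref{sec:words} for explicit words.
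\[
\begin{array}{c|c|c|l}
t&O_t&\alpha_t&\text{pairs crossing in step }t\\\hline
0&12534&14&15,\ 24,\ 25,\ 34\\
1&51423&35&14,\ 15,\ 23,\ 45\\
2&41532&24&14,\ 25,\ 34,\ 35\\
3&13425&15&14,\ 23,\ 25,\ 34,\ 35\\
4&41523&34&12,\ 14,\ 24,\ 25,\ 35\\
5&21435&25&12,\ 34,\ 35,\ 45
\end{array}
\]
The pairs $\alpha_t$ and $\alpha_{t+1}$ are disjoint, and the strands of $\alpha_t$ are adjacent in both $O_{t-1}$ and $O_{t+1}$. Consequently, every other strand crosses $\alpha_t$ exactly once in step $t-1$ and exactly once in step $t$.

Start with $\sigma_4^*\sigma_3^*$, which produces the order $O_0$. Continue with the steps $0,\dots,6m-1$, and return to $12345$ by $\sigma_3^*\sigma_4^*$. For $0<t<6m$, insert a check on $\alpha_t$, called \emph{check $t$}, that opens at $O_{t-1}$ and closes at $O_{t+1}$. At each $O_t$, the closing letter comes before the opening letter.

Sign step $t$ in three layers. Of the pairs $\alpha_t$ and $\alpha_{t+1}$, the one containing 4 is on top and the one containing 5 is at the bottom. The remaining strand is in the middle. Choose all other signs arbitrarily. Between the letters of check $t$, the pair $\alpha_t$ then lies above all other strands or below all of them. So its two twist regions slide together and cancel, and we can remove the checks one at a time.

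In each period, 2 passes over 3 in step 1, and 3 passes over 2 in step 3. Both crossings are positive. Then 1 passes over 2 in steps 4 and 5, and these crossings cancel. So our signing is a pure braid $g$ that becomes $s^m$ when the strands 4 and 5 are forgotten. Hence $g^{-1}s^m$ can be drawn with the strands 1, 2, and 3 straight. Append such a word, as light letters, and enclose the result in $\langle\ \rangle_4$. This is $X_m$. It has a signing equal to $s^m$, and reversing all the light signs gives $s^{-m}$.

Now take a realisation in which all checks pass. The enclosing check gives $R=0$. The strands 1 and 3 never cross, and no heavy letter is on $23$. So it suffices to show that the $2m$ crossings between 2 and 3 have the same sign.

The heavy letters inside check $t$ do not involve the strands of $\alpha_t$. So Lemma~\ref{lem:link}(1) gives the following.
\begin{itemize}
\item[$(*)$] For $0<t<6m$, a strand not in $\alpha_t$ passes over $\alpha_t$ in step $t-1$ if and only if it does so in step $t$.
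\end{itemize}

Next, let $0<t<6m-1$, and let $c$ and $c'$ be the curves of checks $t$ and $t+1$. The subword inside check $t+1$ has $c'$ in both end frames, and contains exactly one heavy letter with curve $c$. By Lemma~\ref{lem:twist}, the curves $c$ and $c'$ do not cross. So Lemma~\ref{lem:link}(2) applies to step $t$, which is the subword between the opening of check $t+1$ and the closing of check $t$. This step has two crossings between $\alpha_t$ and $\alpha_{t+1}$, and they involve four distinct strands. Hence they have opposite signs. The strand of $\alpha_t$ comes from the left at one of them and from the right at the other. Thus the same pair is on top at both.

Let $\eta_t=1$ if this is the pair containing 4, and $\eta_t=-1$ otherwise. Applying $(*)$ to the common strand of $\alpha_{t-1}$ and $\alpha_{t+1}$ shows that $\eta_1,\dots,\eta_{6m-2}$ have a common value $\eta$. If $t\equiv1\pmod 6$, then the crossing $23$ in step $t$ is between $\alpha_t$ and $\alpha_{t+1}$, and has sign $\eta$. If $t\equiv3\pmod6$, then $2\in\alpha_{t+2}$, so 2 passes under $\alpha_{t+1}=34$ in step $t+1$ exactly when $\eta=1$. By $(*)$, the same holds in step $t$. So this crossing $23$ also has sign $\eta$, and $L=\eta m$.
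\end{proof}

The second gadget couples the two commuting subgroups.

\begin{lem}\label{lem:E}
The block
\[
E=\sigma_3^*\sigma_1^*\sigma_2^*\sigma_2^*\sigma_1^*\sigma_3^*\,\langle\sigma_2^*\sigma_3^*\sigma_3^*\sigma_2^*\rangle_3\,\sigma_3^*\sigma_3^*
\]
has signings equal to $sy$ and $(sy)^{-1}$. If its check passes, then $L=R\in\{-1,0,1\}$.
\end{lem}

\begin{proof}
The braid $\sigma_2\sigma_3^2\sigma_2$ commutes with $\sigma_3$. The identities $\sigma_1^{-1}\sigma_2^2\sigma_1=\sigma_2\sigma_1^2\sigma_2^{-1}$ and $\sigma_2\sigma_3^2\sigma_2\sigma_3^2=\sigma_3\sigma_2^2\sigma_3\sigma_2^2$ give
\[
\sigma_3\sigma_1^{-1}\sigma_2^2\sigma_1\sigma_3^{-1}\cdot\sigma_2\sigma_3^2\sigma_2\cdot\sigma_3^2=ys.
\]
Reversing all signs gives $y^{-1}s^{-1}$, as $y$ is a palindrome. The pairs $13$ and $25$ do not cross in $E$. The pairs $23$ and $24$ each cross twice, and only inside the check. Now apply Lemma~\ref{lem:link}(1).
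\end{proof}

\begin{lem}\label{lem:Z}
For integers $p$, $q\ge0$, not both zero, there is a block $Z_{p,q}$ that has a signing equal to $s^{-qx}y^{px}$ for each $x\in\{\pm1\}$. In every realisation in which all its checks pass, $(L,R)=(-qx,px)$ for some $x\in\{\pm1\}$.
\end{lem}

\begin{proof}
Take
\[
Z_{p,q}=\sigma_1^{[a]}\,X_{p+q}\,E^p\,\sigma_4^{[a']}\,E^q\,\sigma_1^{[-a]}\,E^q\,\sigma_4^{[-a']}.
\]
Suppose that the checks pass, and write $L=-(p+q)x$ on $X_{p+q}$. The check labelled $a$ forces $L=R=x$ on each of the first $p+q$ copies of $E$. The check labelled $a'$ then forces $L=R=-x$ on each of the last $q$ copies. This gives the stated totals. Conversely, choose the signings from Lemmas~\ref{lem:X} and~\ref{lem:E} with these values. Both displayed checks cancel, because $\langle\sigma_1,s\rangle$ commutes with $\langle\sigma_4,y\rangle$.
\end{proof}

\subsection{The reduction}
We can now prove the first theorem from the introduction.

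\five*

\begin{proof}
Appending $\sigma_5\cdots\sigma_{b-1}$ only adds nugatory crossings, so we may take $b=5$. We reduce from the satisfiability of circuits of NAND gates. We may assume that the all-false input does not satisfy the circuit.

Introduce variables with values $\pm1$: a reference variable $f$, one variable for each wire, and one auxiliary variable for each gate. A wire is regarded as false if its variable equals $f$. A gate with inputs $x_1$, $x_2$ and output $x_3$ is evaluated correctly if and only if its auxiliary variable $x_4$ can be chosen so that
\begin{equation}\label{eq:gate}
x_1+x_2+2x_3+x_4+f=0.
\end{equation}
The output wire $x_{\mathrm{out}}$ is true if and only if $x_{\mathrm{out}}+f=0$.

We first lay these equations out along a line. Take polynomially many \emph{rows}, each with one entry for every variable. Two consecutive rows $(x_j)$ and $(x_j')$ are related by a \emph{layer} of equations. A layer has one equation of the form
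\[
(x_j+x'_{j+1})+2(x_{j+1}+x_j')=0
\quad\text{or}\quad
\sum_{i=0}^4 2^i(x_{j+i}+x'_{j+i})+32\sum_{i=0}^4\lambda_ix_{j+i}=0,
\]
where $\lambda_i\in\{0,1,2\}$ and $\sum\lambda_i=6$, and the equation $x_k+x_k'=0$ at every other position $k$. The first form says that two neighbouring entries are swapped and negated. In the second, the first sum has absolute value at most 62 and the other term is divisible by 64. So it says that five entries are negated and that $\sum\lambda_ix_{j+i}=0$. We use swaps to bring the variables of each gate together, and then impose \eqref{eq:gate}. We end with a \emph{final layer}, which is the equation $x_{\mathrm{out}}+f=0$ on the last row alone.

Write the rows one after another, in alternating directions. Add up the equations of a layer successively, moving outwards from the junction of its two rows. This turns them into an equivalent system, stating that one weighted sum vanishes on each of some nested intervals. The final layer has a single interval, namely the last row. Call the layers alternately \emph{left} and \emph{right}, with the final layer being left. Each entry gets a weight $q$ from its left layer and a weight $p$ from its right layer, where a missing weight is zero. We have $p$, $q\ge0$ and $1\le p+q\le160$. Any two left intervals are nested or disjoint, and so are any two right intervals.

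Replace each entry with $Z_{p,q}$. Put a $\sigma_1$-check around each left interval and a $\sigma_4$-check around each right interval. Finally, insert $\sigma_2^*\sigma_2^*$ just before the closing letter of the check of the final layer. The result is a block $W$. Only finitely many different gadgets occur, so the number $r$ of letters of $S(W)$ is polynomial in the size of the circuit.

Suppose that a realisation of $S(W)$ closes to the unknot. By Proposition~\ref{prop:pass}, all checks of $W$ pass. Lemma~\ref{lem:Z} then assigns a value $\pm1$ to every entry, and by Lemma~\ref{lem:link}(1) these values satisfy all layers except perhaps the final one. The final check gives $|x_{\mathrm{out}}+f|\le1$, so $x_{\mathrm{out}}+f=0$ by parity. Hence we can read a satisfying input off the linking numbers.

Conversely, given a satisfying input, choose the corresponding signings from Lemma~\ref{lem:Z}, and sign $\sigma_2^*\sigma_2^*$ as $\sigma_2\sigma_2^{-1}$. Then $W$ is the product of a word in $\sigma_1$ and $s$ with a word in $\sigma_4$ and $y$. Both words cancel completely, starting with their innermost intervals. So this signing of $S(W)$ closes to the unknot.

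We define $\cD$ using the all-false input instead. This gives values that satisfy all layers except the final one, where $x_{\mathrm{out}}=f$. Choose the corresponding signings, sign $\sigma_2^*\sigma_2^*$ as $s^f$, with $f$ read in the last row, and make the last four letters of $S(W)$ positive. Let $\cD$ be the closure, and $K$ the knot it represents. Inserting one more $s^f$ next to the first would make $W$ trivial, and this insertion is a single crossing change. So $u(K)\le1$. Furthermore, $K$ is knotted, since otherwise the all-false input would be satisfying.

If the circuit is satisfiable, then changing light letters suffices, so $u(\cD)\le r$. If it is not, then $u(\cD)>M$. Take $M=r^k$. The labels are $O(r^3)$, so $r^k\le n=O(r^{k+4})$. For a large enough constant $k$, we get $r\le n^{\varepsilon}$ and $M\ge n^{1-\varepsilon}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agent}]
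All queries can be answered in polynomial time, using~\cite{MS} for the polynomials and a Seifert matrix for the signature. We may assume that $\varepsilon<1$. Apply the above reduction with $\varepsilon/2$. If the circuit is satisfiable, then a successful run returns an unknotting set of size at most $n^{1-\varepsilon/2}\le M$. From this, we read off a satisfying input, which can be verified. Polynomially many runs give an RP algorithm. In the non-uniform case, we can make the failure probability exponentially small and then fix the random bits.
\end{proof}

\section{Unknotted 4-braids}

For $A\in B_3=\langle\sigma_1,\sigma_2\rangle$, let $T_A$ be the tangle obtained by closing up only the first position, and let $Y_A$ be its double branched cover. We parametrise rational tangles so that $\sigma_2^k$ has slope $k$ and the cup-cap tangle has slope $1/0$. Attaching the former to $T_A$ gives the closure of $A\sigma_2^k$. Attaching the latter gives a link with a diagram that has two maxima, so the corresponding Dehn filling of $Y_A$ has cyclic fundamental group.

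\begin{lem}\label{lem:long}
If $\|A\|$ exceeds a universal constant, then some Dehn filling of $Y_A$ admits a negatively curved metric.
\end{lem}

\begin{proof}
Let $\Lambda\subset\cT$ be the axis of $\sigma_2$. By Section~\ref{sec:farey}, the lines $\Lambda$ and $A\Lambda$ are disjoint, and the shortest path $[v,v']$ between them has at least $\|A\|-O(1)$ runs. Choose $k$ with $A\sigma_2^kv\ne v'$. Then the translates of $[v,v']\cup[v',A\sigma_2^kv]$ under powers of $A\sigma_2^k$ join up without backtracking, and form its axis. So the image of $A\sigma_2^k$ in $\PSL$ is conjugate to that of
\[
\sigma_1^{a_1}\sigma_2^{-b_1}\cdots\sigma_1^{a_j}\sigma_2^{-b_j},\qquad a_i,b_i>0,\quad j\ge\|A\|/2-O(1).
\]
The double branched cover of the closure of $A\sigma_2^k$ is a filling of a punctured torus bundle with this monodromy, up to sign, along a slope transverse to the fibres. By Futer, Kalfagianni, and Purcell~\cite[Theorem~4.1]{FKP}, such a slope has length at least $4\sqrt6\,j/147$ on the maximal cusp. Once this exceeds $2\pi$, the filling is negatively curved by the Gromov--Thurston theorem~\cite{BlH}.
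\end{proof}

\structure*

\begin{proof}
We may assume that the braid is $AB$, as in \eqref{eq:AB}. Its closure is $T_A\cup T_B$, where $T_B$ is defined symmetrically by closing up the fourth position of $B\in\langle\sigma_2,\sigma_3\rangle$. Hence $Y_A\cup Y_B=S^3$, and one of the two pieces is a solid torus. Conjugation by the half twist interchanges their roles, so suppose that it is $Y_B$. Then $T_B$ is a rational tangle~\cite{Lic}, of slope $p/q$ say. By Lemma~\ref{lem:long}, the braid $B$ is a product of boundedly many powers of $\sigma_2$, $\sigma_3$, and $(\sigma_2\sigma_3)^3$. The last of these is a fixed conjugate of $\Delta_3^2$. Both strands enter $T_B$ from the same side, so $q\ne0$.

Suppose that $|q|\ge2$. Then the knot exterior $Y_A$ has two fillings with cyclic fundamental group whose slopes are at distance at least two. By the cyclic surgery theorem~\cite{CGLS}, it is Seifert fibred. So none of its fillings is negatively curved, and $\|A\|$ is bounded by Lemma~\ref{lem:long}. This gives the second alternative.

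Suppose that $T_B$ has integer slope $k$. After replacing $A$ with $A\sigma_2^k$ and $B$ with $\sigma_2^{-k}B$, we may assume that $T_B$ is the identity 2-braid. Then $B$, regarded as a 3-braid, closes to the 2-component unlink. By Theorem~\ref{thm:BM}, it is conjugate to $\sigma_3^{\pm1}$ in $\langle\sigma_2,\sigma_3\rangle$. In the punctured torus that double covers the disc, $B$ and $\sigma_2$ therefore lift to Dehn twists about curves $v$ and $v'$. Attaching the cup-cap tangle to $T_B$ gives a link of determinant $i(v',Bv')=i(v,v')^2$, where $i$ is the intersection number. This link is the unknot, so $i(v,v')=1$. Powers of the twist about $v'$ act transitively on such curves $v$. Hence $B=\sigma_2^j\sigma_3^{\pm1}\sigma_2^{-j}$ for some $j$, and $AB$ destabilises.
\end{proof}

\section{Unknotting 3-braids and 4-braids}

\subsection{Three strands}
We solve a more general problem, which we will need again for four strands.

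\begin{prop}\label{prop:three}
Suppose that each edge of a finite directed graph carries a word in $\sigma_1^{\pm1}$, $\sigma_2^{\pm1}$ and a non-negative integer cost. Given two vertices and an integer $m$, we can find a cheapest path between them with at most $m$ edges whose word closes to the unknot, if there is one, in time polynomial in $m$ and the size of the input.
\end{prop}

\begin{proof}
Let $\gamma$ be one of the three unknotted braids in Theorem~\ref{thm:BM}(1). A 3-braid is conjugate to $\gamma$ if and only if the two have the same exponent sum and are conjugate in $\PSL$. We record the exponent sum and the number of edges used by taking polynomially many copies of the graph.

The words conjugate to $\gamma$ in $\PSL$ form a context-free language. Indeed, the prefixes of such a word trace an edge path in $\cT$, which meets the axis or the fixed vertex of the element it represents. So some cyclic shift of the word represents one of the finitely many conjugates of $\gamma$ that move $o$ by at most two. The words representing a given element of a virtually free group form a context-free language~\cite{MuS}, and context-free languages are closed under finite unions and cyclic shifts~\cite{Mas}. Finally, a cheapest path whose word lies in a fixed context-free language can be found in polynomial time~\cite{BJM}.
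\end{proof}

\subsection{Short 4-braids}
Let $\Gamma$ be the Cayley graph of $B_4$ with respect to all syllables, so that $d(g,g')=\|g^{-1}g'\|$. The group $B_4$ acts on the pants graph of the five-punctured sphere with finitely many orbits of vertices and edges. Syllables move a base vertex by a bounded amount. Each vertex stabiliser is virtually generated by two commuting twists and the centre, and so is bounded in $\Gamma$. Hence $\Gamma$ is quasi-isometric to the pants graph, and it is Gromov hyperbolic by~\cite{BF}.

We say that $g\in B_4$ is \emph{short} if $|g|=n^{O(1)}$ and $\|g\|=O(\log n)$. Each time we show that a braid is short, the implied constants will be universal.

\begin{lem}\label{lem:list}
For any choice of these constants, we can list a set $\Omega\subset B_4$ containing all short braids, and decide which of its elements close to the unknot, in time $n^{O(\log n)}$.
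\end{lem}

\begin{proof}
Suppose that two markings are at distance $d_1$ in the marking graph, and that their base pants decompositions are at distance $d_2$. Resolving a hierarchy joins them by $O(d_1+1)$ elementary moves, of which $O(d_2+1)$ are flips~\cite[Sections~6 and~8]{MM}. The moves between consecutive flips are twists about two fixed disjoint curves, and $B_4$ has finitely many orbits of markings. So, modulo the centre, a short braid is a product of $O(\log n)$ syllables with exponents $n^{O(1)}$. The exponent sum gives the same bound for the central factor. Let $\Omega$ consist of all such products.

Khovanov homology over $\mathbb F_2$ detects the unknot~\cite{KM}. We compute it by Bar-Natan's algorithm~\cite{BN}, which adds one crossing at a time, removes circles, and cancels isomorphisms. After each stage, the complex has the least number of circle-free objects in its homotopy class, and the next stage takes time polynomial in this number.

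Let $f_j(k)$ be this number for $\Delta_j^{\pm2k}$ on $j$ strands. The cube of resolutions of $\Delta_j^{\pm2}$ contains the identity tangle once, and every other resolution has a turnback. As in Rozansky~\cite{Roz}, we pull the turnback through the other $k-1$ full twists, which leaves full twists on $j-2$ strands. Hence
\[
f_j(k)\le f_j(k-1)+O\bigl(f_{j-2}(k-1)\bigr).
\]
As $f_0=f_1=1$, we get $f_j(k)=O(k^2)$ for $j\le4$. Composing two 4-strand tangles at most multiplies their numbers of objects, up to a constant factor. So every prefix of one of our products needs only $n^{O(\log n)}$ objects.
\end{proof}

\begin{lem}\label{lem:cuts}
Let $p_0,\dots,p_l$ be an edge path in $\Gamma$ with $l\le2n$.
\begin{enumerate}
\item Given points $v_0,\dots,v_m$ in order along a geodesic from $p_0$ to $p_l$, there are indices $i_0\le\dots\le i_m$ with $d(v_k,p_{i_k})=O(\log n)$.
\item If $d(p_0,p_l)=O(\log n)$, then the path can be split in two repeatedly, down to single edges, so that the ends of every piece are at distance $O(\log n)$.
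\end{enumerate}
\end{lem}

\begin{proof}
By Gromov's tree approximation~\cite[Chapter~2]{GH}, a union of geodesics from $p_0$ to the points $p_i$ maps to a metric tree, isometrically on each geodesic, so that distances do not increase and drop by at most $O(\log n)$. In the tree, the images of $p_i,\dots,p_j$ pass within $1/2$ of all points of the segment between their ends, in order. This gives (1).

For (2), let $\rho=\max(3,d(p_0,p_l))$. Consider a piece with at least two edges whose ends are at distance at most $\rho$ in the tree. If this distance is at most $\rho-1$, split after the first edge. Otherwise, split at a vertex within $1/2$ of the midpoint. In both cases, the two new pieces are shorter and their ends are again at distance at most $\rho$ in the tree.
\end{proof}

We also need a good representative for a braid that destabilises.

\begin{lem}\label{lem:normal}
Let $\beta\in B_4$ close to the unknot, with $|\beta|\le n$. Then one of the following holds.
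\begin{enumerate}
\item The braid $\beta$ has a conjugate $g$ with $\|g\|=O(1)$.
\item The braid $\beta$ is conjugate to $\gamma\sigma_3^{\eta}$, where $\eta=\pm1$, and $\gamma=t_1\cdots t_m$ is a product of syllables of $B_3$ of total length $O(n)$. The partial products of the bi-infinite repetition of $t_1\cdots t_m\sigma_3^\eta$ form a quasi-geodesic in $\Gamma$ with universal constants.
\end{enumerate}
By enlarging the constant in (1), we may assume in (2) that $m$ exceeds any given constant.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:structure}, we may assume that $\beta$ is conjugate to $\gamma\sigma_3^\eta$, where $\gamma\in B_3$ closes to the unknot. By Theorem~\ref{thm:BM}, the braid $\gamma$ has bounded exponent sum, and it either fixes a single vertex of $\cT$ or translates a line by two. Call this vertex or line $F$, and let $\Lambda$ be the axis of $\sigma_1$. Since $\sigma_1$ commutes with $\sigma_3$, we may conjugate $\gamma$ by a power of $\sigma_1$ so that $o$ is a point of $\Lambda$ nearest to $F$. If $o\in F$, then (1) holds.

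Otherwise, $[o,\gamma o]$ meets $\Lambda$ only at $o$, and $\gamma\Lambda$ only at $\gamma o$. Hence $[o,\gamma o]\cup[\gamma o,\gamma\sigma_1^\eta o]$ is a fundamental domain for the axis of $\gamma\sigma_1^\eta$. Let $\pi\colon B_4\to B_3$ be the homomorphism that fixes $\sigma_1$ and $\sigma_2$ and sends $\sigma_3$ to $\sigma_1$. Then $\gamma\sigma_1^\eta$ is conjugate to $\pi(\beta)$, so $d(o,\gamma o)\le n$. Write $\gamma=t_1\cdots t_m$ by reading the runs of $[o,\gamma o]$, as in Section~\ref{sec:farey}. If $m$ is bounded, then (1) holds.

Consider two partial products that are $j$ syllables apart. Their images under $\pi$ take $o$ to within $O(1)$ of two points of the axis that are separated by at least $j-O(1+j/m)$ runs. As $\pi$ takes syllables to syllables, the number of these runs is at most linear in the distance between the two partial products in $\Gamma$. For large $m$, this gives (2).
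\end{proof}

\subsection{The algorithm}

\four*

\begin{proof}
By stabilising, we may assume that $b\ge3$. If $b=3$, apply Proposition~\ref{prop:three} to a chain of $n$ pairs of parallel edges. The $i$th pair carries the $i$th letter at cost 0 and its inverse at cost 1.

Let $b=4$, and take $\Omega$ from Lemma~\ref{lem:list}. We do the following for each cyclic shift $w_1\cdots w_n$ of the input. For $0\le i\le j\le n$ and $g\in\Omega$, define a cost $\kappa(i,j,g)$ by
\[
\kappa(i,i,1)=0,\qquad\kappa(i-1,i,w_i)=0,\qquad\kappa(i-1,i,w_i^{-1})=1,
\]
and, for $j-i\ge2$, by
\[
\kappa(i,j,g)=\min\{\kappa(i,k,g')+\kappa(k,j,g''):i<k<j,\ g',g''\in\Omega,\ g'g''=g\}.
\]
All other values, including those with $g\notin\Omega$, are infinite. The word problem in $B_4$ is solvable in polynomial time, so this table takes time $n^{O(\log n)}$. Each finite entry comes with that many crossing changes turning $w_{i+1}\cdots w_j$ into $g$.

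We collect two kinds of candidates. The first are the entries $\kappa(0,n,g)$ for which $g$ closes to the unknot. For the second, form a graph with vertices $(i,g)$, where $0\le i\le n$ and $g\in\Omega$. For $i\le j$ and each syllable $t$ of $B_3$ with exponent $O(n)$, add an edge from $(i,g)$ to $(j,g')$ with word $t$ and cost $\kappa(i,j,g^{-1}tg')$, if this is finite. A path with word $\gamma$ from $(0,g)$ to $(n,\sigma_3^\eta g)$ gives crossing changes that turn the braid into $g^{-1}\gamma\sigma_3^\eta g$. For each $g$ and $\eta=\pm1$, Proposition~\ref{prop:three} finds a cheapest such path with $O(n)$ edges for which $\gamma$ closes to the unknot.

Every candidate is an unknotting set, and we return the smallest. The total time is $n^{O(\log n)}$. It remains to show that some candidate has size at most $u(\cD)$.

Change a minimal unknotting set, and let $p_0=1,p_1,\dots,p_n=\beta$ be the prefixes of the resulting word. By Lemma~\ref{lem:cuts}(2), and provided that the constants defining $\Omega$ are large enough, we have the following for every cyclic shift.
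\begin{itemize}
\item[$(**)$] If $d(p_i,p_j)=O(\log n)$, then $\kappa(i,j,p_i^{-1}p_j)$ is at most the number of changes made in $w_{i+1}\cdots w_j$.
\end{itemize}

Suppose that case (1) of Lemma~\ref{lem:normal} holds, so $\beta$ moves some point $v\in\Gamma$ by $O(1)$. The triangle with vertices $1$, $\beta$, and $v$ is thin and nearly isosceles, so $\beta$ also moves the midpoint of a geodesic $[1,\beta]$ by $O(1)$. By Lemma~\ref{lem:cuts}(1), some $p_i$ is within $O(\log n)$ of this midpoint. The corresponding cyclic shift represents the short braid $p_i^{-1}\beta p_i$. By $(**)$, a candidate of the first kind has size at most $u(\cD)$.

Now suppose that case (2) holds, with $m$ large. Write $\beta=h\gamma\sigma_3^\eta h^{-1}$. Calvez and Wiest~\cite{CW} have shown that conjugators in $B_4$ can be found in polynomial time, so we can take $|h|=n^{O(1)}$. Translating the quasi-geodesic of Lemma~\ref{lem:normal} by $h$ gives a $\beta$-invariant quasi-geodesic. Let $v$ be a point on it nearest to $1$. Then $\beta^2v$ is a point on it nearest to $\beta^2$, and is far from $v$. By hyperbolicity, a geodesic $[1,\beta^2]$ passes within $O(1)$ of the whole portion between $v$ and $\beta^2v$. This portion contains some $\beta^jh$, and $|j|=n^{O(1)}$ since $d(v,h)\le2\|h\|$.

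By Lemma~\ref{lem:cuts}(1), some prefix $p$ of the square of our word is within $O(\log n)$ of $\beta^jh$. Pass to the corresponding cyclic shift, and replace $h$ with $p^{-1}\beta^jh$. We still have $\beta=h\gamma\sigma_3^\eta h^{-1}$, and now $h$ is short.

The points $z_k=ht_1\cdots t_k$, for $0\le k\le m$, form a quasi-geodesic whose ends are within $O(\log n)$ of $p_0$ and $p_n$. So they are within $O(\log n)$ of points lying in order along $[p_0,p_n]$. By Lemma~\ref{lem:cuts}(1), there are indices $0=i_0\le\dots\le i_m=n$ such that every $g_k=z_k^{-1}p_{i_k}$ is short. We have
\[
g_0=h^{-1},\qquad g_m=\sigma_3^\eta g_0,\qquad p_{i_{k-1}}^{-1}p_{i_k}=g_{k-1}^{-1}t_kg_k.
\]
By $(**)$, the vertices $(i_k,g_k)$ form a path with word $\gamma$ and cost at most $u(\cD)$. Hence a candidate of the second kind has size at most $u(\cD)$.
\end{proof}

\begin{rem}
We do not know whether $u(\cD)$ can be computed in polynomial time for closed 4-braids.
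\end{rem}

\appendix
\section{Braid words for the six steps}\label{sec:words}

The following words realise the steps in the proof of Lemma~\ref{lem:X}, with the layered signs used there. The last column lists the pair of strands at each letter.
\[
\begin{array}{c|c|l|l}
t&O_t\to O_{t+1}&\text{word}&\text{pairs}\\\hline
0&12534\to51423&\sigma_2\sigma_1\sigma_4^{-1}\sigma_3^{-1}&25,\ 15,\ 34,\ 24\\
1&51423\to41532&\sigma_1^{-1}\sigma_2^{-1}\sigma_1^{-1}\sigma_4&15,\ 45,\ 14,\ 23\\
2&41532\to13425&\sigma_1\sigma_3^{-1}\sigma_2\sigma_4^{-1}&14,\ 35,\ 34,\ 25\\
3&13425\to41523&\sigma_2^{-1}\sigma_1^{-1}\sigma_3\sigma_4\sigma_3&34,\ 14,\ 23,\ 35,\ 25\\
4&41523\to21435&\sigma_1\sigma_3^{-1}\sigma_2\sigma_1\sigma_4^{-1}&14,\ 25,\ 24,\ 12,\ 35\\
5&21435\to12534&\sigma_1^{-1}\sigma_3\sigma_4\sigma_3&12,\ 34,\ 45,\ 35
\end{array}
\]

\end{document}
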